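# Extremal Types Theorems for Gaussian Location-Scale Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Many models for spatial extremes give a Gaussian field a random location and a random scale. Their tail properties have been derived for one mixing distribution, or one class of mixing tails, at a time. Here we determine all tail copulas and all angular dependence functions that this construction can produce, for an arbitrary joint distribution of location and scale. We assume continuous margins, a nondegenerate isotropic correlation function that decreases continuously and strictly to zero, and existence of the limit in question at all finite sets of sites. Apart from independent and completely dependent components, every tail copula is a mixture of Brown–Resnick types, or of shifted extremal-$t$ types with a common index. Every angular dependence function is a weighted infimum of members of an explicit two-parameter family that extends the generalized hyperbolic model. All of these limits occur. We deduce sharp bounds linking residual dependence at short and long distances. For normal mean-variance mixtures with constant nonzero skewness, we find exactly which mixing laws give an asymptotically dependent limit, and we list the possible residual tail dependence functions.

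## 1 Introduction

A useful model for spatial extremes should allow for asymptotic dependence or asymptotic independence while remaining tractable at many sites. A common way to meet these requirements is to set

$$X(s)=M+S\,W(s),\qquad s\in\mathbb R^2,\tag{1}$$

where $W$ is a simple random field, usually Gaussian, and $(M,S)$ is independent of $W$. Examples include Gaussian scale mixtures (Huser et al., 2017), Gaussian location mixtures (Krupskii et al., 2018), the skew-$t$ process (Morris et al., 2017) and, with non-Gaussian $W$, the model of Huser and Wadsworth (2019). The choice $(M,S)=(\gamma R,\sqrt R)$ gives the normal mean-variance mixtures, which Zhang et al. (2022) brought to spatial extremes through the generalized hyperbolic (GH) copula.

The existing theory mostly starts from an assumption on the mixing distribution and computes the resulting tail. Engelke et al. (2019) do this for bivariate random scale constructions over many tail classes. Tankov (2016) treats mean-variance mixtures with an exponentially decaying mixing variable, and Zhang et al. (2022) obtain the residual tail dependence coefficient of the GH distribution, correcting earlier claims. Dell'Oro et al. (2026) review the Gaussian models and add new ones. In the converse direction, Hult and Lindskog (2002) relate tail dependence of elliptical distributions to regular variation. Zhang et al. (2022) ask what happens for general mixing distributions and on the boundary of the GH family. They also identify the lack of independence at large distances as a weakness typical of (1).

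Here we ask which tail structures (1) can have at all, with no tail condition on $(M,S)$. Since (1) is used as a copula model, we assume convergence only on the copula scale. The marginal distribution is then an unknown mixture, which could in principle be very irregular. The main step in our proofs is to show that, outside degenerate cases, convergence of the copula forces the margin to be regular.

We obtain two classifications, each assuming that the relevant limit exists at all finite sets of sites. Theorem 3.1 describes the tail copulas. Its necessity part holds for any asymptotically independent $W$ with regular margins and weak long-range dependence, and for Gaussian $W$ the list is exact. Theorem 3.2 describes the angular dependence functions, which remain informative under asymptotic independence, when $W$ is Gaussian with an isotropic correlation function decreasing to zero. The GH models with constant skewness turn out to be the building blocks of index one. Every other finite index is obtained by multiplying a mean-variance mixture by a power of its mixing variable.

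The first part of the proof of Theorem 3.1 is close in spirit to the representation of exchangeable max-stable sequences by Mai (2020). There, every distribution on $[0,\infty)$ with unit mean may appear, whereas we show that (1) leaves only a one-parameter family. The large deviation view of asymptotic independence comes from de Valk (2016) and Tankov (2016), and its geometric form from Nolde (2014).

Section 2 contains the assumptions and two lemmas. Section 3 proves the two classifications and their consequences at large distances. Section 4 treats normal mean-variance mixtures, and Section 5 discusses what remains open.

## 2 Modeling

### 2.1 Location-Scale Mixtures

In (1) we allow any random pair $(M,S)$ with $S\ge0$ for which the marginal distribution function $F$ of $X$ is continuous. Write $W_0$ for a variable with the marginal distribution of $W$. We use two conditions.

**(W)** The variables $W(s)$ have a common continuous distribution function, which increases strictly from $0$ to $1$ on a possibly unbounded interval $(w_-,w_+)$. They are pairwise asymptotically independent. There are sites $s_1,s_2,\dots$ such that

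$$\sup_{w_-<w<w_+}\big|\mathrm{Corr}\big(1\{W(s_i)>w\},1\{W(s_j)>w\}\big)\big|\to0\quad\text{as }|i-j|\to\infty .$$

**(G)** The field $W$ is standard Gaussian with correlation function $\rho(\|s-s'\|)$, where $\rho$ is continuous and decreases strictly to zero. The correlation matrix $\Sigma_A$ of each finite set of sites $A$ is nonsingular.

Powered exponential and Matérn correlation functions satisfy (G). Condition (G) implies (W), because the maximal correlation of a Gaussian pair is the absolute value of its correlation.

### 2.2 Measures of Tail Dependence

Let $q(t)=F^{\leftarrow}(1-1/t)$ and $Q(t)=q(e^t)$. Both functions are strictly increasing. For a finite set of sites $A$ and $\boldsymbol y\in(0,\infty)^A$, the *tail copula* is

$$\Lambda_A(\boldsymbol y)=\lim_{t\to\infty}t\Pr\{X(s)>q(t/y_s),\ s\in A\}.\tag{2}$$

All these limits exist exactly when the copulas of $X$ are attracted to those of a max-stable process. For a pair of sites, $\chi=\Lambda_A(\boldsymbol 1)$ is the tail dependence coefficient, and the pair is asymptotically dependent if $\chi>0$.

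The *angular dependence function* (Wadsworth and Tawn, 2013) is

$$g_A(\boldsymbol y)=-\lim_{t\to\infty}t^{-1}\log\Pr\{X(s)>Q(ty_s),\ s\in A\}.\tag{3}$$

It is nondecreasing and homogeneous of degree one, and hence continuous when finite. It equals $y$ at a single site. The residual tail dependence coefficient (Ledford and Tawn, 1996) is $\eta_A=1/g_A(\boldsymbol 1)$. See Nolde and Wadsworth (2022) for the link between $g_A$ and limit sets of sample clouds.

### 2.3 Two Lemmas

Put $D_\xi(x)=(x^\xi-1)/\xi$, with $D_0=\log$. An increasing function $U$ has *index* $\xi\in\mathbb R$ if $\{U(tx)-U(t)\}/a(t)\to D_\xi(x)$ for all $x>0$ and some positive function $a$. It has *index* $\infty$ if $U(t)\to\infty$ and $U(tx)/U(t)\to\infty$ for all $x>1$.

We recall three facts (de Haan and Ferreira, 2006, Section 1.1 and Appendix B). If $\{U(tx)-b(t)\}/a(t)$ converges weakly on $(0,\infty)$ to a finite nonconstant function, then $U$ has a unique real index. A function with index $\xi\in(0,\infty)$ is regularly varying with exponent $\xi$. A function with index $\xi\le0$ is bounded or slowly varying.

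**Lemma 2.1.** *Let $U$ be strictly increasing on a half-line $(t_0,\infty)$.*

*(a) Suppose that $f_t(x)=\{U(tx)-b(t)\}/a(t)$, with $a(t)>0$, converges on an open interval $I$, outside a countable set, to a finite nonconstant function $f$. Then $U$ has a real index.*

*(b) Suppose that $U(t)-U(t/k)=o\{U(tk)-U(t)\}$ for values $k>1$ arbitrarily close to one. Then $U$ has index $\infty$.*

*Proof.* (a) Choose $x'<x''$ and $k>1$ such that $x',x'',kx',kx''$ are points of convergence in $I$, with $f(x')<f(x'')$ and $f(kx')<f(kx'')$. We have $f_t(kx)=\alpha_tf_{tk}(x)+\beta_t$, where $\alpha_t$ and $\beta_t$ do not depend on $x$. Taking $x=x',x''$ shows that both coefficients converge and that $\lim\alpha_t>0$. Hence $f_t$ converges at $x$ if and only if it converges at $kx$. As $[x',kx']\subset I$, convergence extends to $(0,\infty)$ outside a countable set, and the first fact applies.

(b) Let $\Delta(t)=U(tk)-U(t)$, which is bounded away from zero on compact sets. Given $\varepsilon\in(0,1)$, we have $\Delta(t/k)\le\varepsilon\Delta(t)$ for large $t$. Thus $\Delta(t)\to\infty$, and summing increments gives $U(t)\le O(1)+\varepsilon\Delta(t)/(1-\varepsilon)$. Therefore $U(tk)/U(t)\to\infty$. ∎

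Under (G), define

$$J_A(\boldsymbol z)=\inf\{\boldsymbol w^\top\Sigma_A^{-1}\boldsymbol w:\boldsymbol w\ge \boldsymbol z\},\qquad c_A=J_A(\boldsymbol 1).$$

The map $J_A:[-\infty,\infty]^A\to[0,\infty]$ is continuous, nondecreasing and homogeneous of degree two, and $J_A(z\boldsymbol 1)=c_Az_+^2$. For a pair with correlation $\rho$ we have $c_A=2/(1+\rho)$. For an equilateral triangle we have $c_A=3/(1+2\rho)$.

**Lemma 2.2.** *Assume (G) and let $\boldsymbol W=(W(s))_{s\in A}$. For every $\varepsilon>0$ there is $C>0$ such that, for all $\boldsymbol z$,*

$$Ce^{-(1+\varepsilon)J_A(\boldsymbol z)/2}\le\Pr(\boldsymbol W>\boldsymbol z)\le e^{-J_A(\boldsymbol z)/2}.$$

*If $\boldsymbol Z_t$ is independent of $W$ and $0<\Pr(\boldsymbol W>\boldsymbol Z_t)\to0$, then $\log\Pr(\boldsymbol W>\boldsymbol Z_t)\sim\log \mathrm E\,e^{-J_A(\boldsymbol Z_t)/2}$.*

*Proof.* We may assume $J_A(\boldsymbol z)<\infty$. Let $\boldsymbol w_*$ be the minimizer. The orthant above $\boldsymbol z$ lies in $\{\boldsymbol w:\boldsymbol w_*^\top\Sigma_A^{-1}\boldsymbol w\ge J_A(\boldsymbol z)\}$, which gives the upper bound. It contains $\boldsymbol w_*+(0,1)^A$, on which $\boldsymbol w^\top\Sigma_A^{-1}\boldsymbol w\le(1+\varepsilon)J_A(\boldsymbol z)+O(1)$, and this gives the lower bound. The last assertion follows from Jensen's inequality. ∎

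## 3 Tail Dependence of Location-Scale Mixtures

### 3.1 Asymptotic Dependence

For $\xi\in(-\infty,\infty]$, let $\mathcal V_\xi$ consist of the functions $v$ on $(w_-,w_+)$ with $\mathrm E\,v(W_0)=1$ that are either constant or proportional to

$$\begin{cases}(\tau-w)^{1/\xi}\ \text{ with }\tau\ge w_+,&\xi<0,\\ e^{\lambda w}\ \text{ with }\lambda>0,&\xi=0,\\ (w-\tau)_+^{1/\xi},&0<\xi<\infty,\\ 1\{w>\tau\},&\xi=\infty,\end{cases}$$

where $\tau$ is real.

**Theorem 3.1.** *Assume (W), and suppose that (2) exists for all $A$ and $\boldsymbol y$. Then there are $\xi\in(-\infty,\infty]$ and a measure $H$ on $\mathcal V_\xi$, of total mass $|H|\le1$, such that*

$$\Lambda_A(\boldsymbol y)=\int \mathrm E\Big[\min_{s\in A}y_s\,v\{W(s)\}\Big]H(\mathrm dv),\qquad |A|\ge2.\tag{4}$$

*If $H$ charges the nonconstant functions, then $q$ has index $\xi$. That is, $F$ is in the max-domain of attraction with shape parameter $\xi$, or has a slowly varying tail if $\xi=\infty$.*

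*Conversely, under (G), every $\xi\in[0,\infty]$ and every such $H$ arise from some $(M,S)$.*

*Proof.* **Step 1: the mixing distribution converges.** Let $\mathcal V$ be the set of nondecreasing functions $v:(w_-,w_+)\to[0,\infty]$, identified when they agree at continuity points. With convergence at continuity points, $\mathcal V$ is compact and metrizable. Define

$$V_t(w)=\frac1{t\{1-F(M+Sw)\}},\qquad \nu_t=t\Pr(V_t\in\cdot\,).$$

As $F\{X(s)\}$ is uniform,

$$\int\Pr\{v(W_0)>x\}\,\nu_t(\mathrm dv)=1/x,\qquad x\ge1/t.\tag{5}$$

Let $\mathcal C$ be the class of continuous nondecreasing functions $\varphi:[0,\infty]\to[0,1]$ that vanish near zero. It is closed under products, and its members are mixtures of indicators of half-lines. By (2) and dominated convergence,

$$\int \mathrm E\prod_{i=1}^d\varphi_i[v\{W(s_i')\}]\,\nu_t(\mathrm dv)\tag{6}$$

converges for all $\varphi_i\in\mathcal C$ and all sites $s_i'$, distinct or not.

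For fixed $v$, put $b_i=\mathrm E\,\varphi_i\{v(W_0)\}$ and $B_i=N^{-1}\sum_{j\le N}\varphi_i[v\{W(s_j)\}]$, with the sites $s_j$ from (W). Writing $\varphi_i\circ v$ as a mixture of indicators of half-lines gives $\mathrm{Var}(B_i)\le\varepsilon_Nb_i$, where $\varepsilon_N\to0$ does not depend on $v$. For $d\ge2$, telescoping and the Cauchy–Schwarz inequality yield

$$\mathrm E\Big|\prod_iB_i-\prod_ib_i\Big|\le\sum_{i\ne j}\mathrm E\{|B_i-b_i|(B_j+b_j)\}\le2d\sqrt{\varepsilon_N}\sum_ib_i .$$

By (5), the $\nu_t$-integral of the right side tends to zero as $N\to\infty$, uniformly in large $t$. The integral of $\mathrm E\prod_iB_i$ is an average of terms of the form (6). Hence $\int\prod_ib_i\,\mathrm d\nu_t$ converges. For $d=1$ this follows from (5).

The maps $v\mapsto\mathrm E\,\varphi\{v(W_0)\}$ are continuous, separate points, and have $v=0$ as their only common zero. By the Stone–Weierstrass theorem, each finite measure $b_1\,\mathrm d\nu_t$ converges weakly. Thus $\nu_t$ converges vaguely on $\mathcal V\setminus\{0\}$ to a measure $\nu$.

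**Step 2: the integral representation.** Since $V_{ct}=V_t/c$, we have $\nu(cB)=\nu(B)/c$. By lower semicontinuity, (5) holds for $\nu$ with "$\le$". In particular, $\nu$-almost every $v$ is finite.

Take polar coordinates, using as radius the median of $v(W_0)$ given $v(W_0)>0$. Then $\nu$ is the image of $r^{-2}\mathrm dr\,H_0(\mathrm dv)$ under $(r,v)\mapsto rv$, with $H_0$ a $\sigma$-finite measure satisfying $\int\mathrm E\,v(W_0)H_0(\mathrm dv)\le1$. Rescaling each $v$ to have unit mean replaces $H_0$ by a measure $H$ with $|H|\le1$.

If (6) involves at least two distinct sites, its integrand is continuous in $v$. By asymptotic independence of $W$, it is also $o[\Pr\{v(W_0)>x\}]$ as $v\to0$, for some $x>0$. By (5), small neighborhoods of zero contribute uniformly little, so (6) converges to the same integral against $\nu$. Approximating indicators by members of $\mathcal C$ gives

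$$\Lambda_A(\boldsymbol y)=\int\Pr\Big[\min_{s\in A} y_sv\{W(s)\}>1\Big]\nu(\mathrm dv),$$

which is (4).

**Step 3: the support of $\nu$.** Let $v$ be a finite nonconstant function in the support. If there is none, the first part of the theorem is proved. Each neighborhood of $v$ has positive $\nu_t$-measure for *all* large $t$. Hence there are $m_t\in\mathbb R$ and $\sigma_t>0$ such that $v_t(w)=1/[t\{1-F(m_t+\sigma_tw)\}]$ converges to $v$. Moreover,

$$v_t(w)\ge x\iff w\ge f_t(x):=\{q(tx)-m_t\}/\sigma_t .$$

On $I=(\inf v,\sup v)$, the functions $f_t$ therefore converge, outside a countable set, to the generalized inverse $f$ of $v$, which takes values in $(w_-,w_+)$.

If $f$ is nonconstant, then $q$ has a real index by Lemma 2.1(a). If $f\equiv\tau$, then $v=\sup v<\infty$ on $(\tau,w_+)$, and $\liminf f_t(x)\ge w_+>\tau$ for $x>\sup v$. For $k>1$ close to one, choose $x$ with $x/k,x\in I$ and $kx>\sup v$. Then $f_t(x)-f_t(x/k)\to0$, while $f_t(kx)-f_t(x)$ stays away from zero. So $q$ has index $\infty$ by Lemma 2.1(b). In both cases $q$ has an index $\xi$, which cannot depend on $v$.

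Suppose that $\xi$ is real. Then $f_t(x)=\alpha_t\{D_\xi(x)+o(1)\}+\beta_t$ for every $x>0$. Convergence at two points of $I$ gives $\alpha_t\to\alpha\ge0$ and $\beta_t\to\beta$. If $\alpha=0$, then $v=\infty$ on $(\beta,w_+)$, which is excluded. Hence $v$ is the inverse of $\alpha D_\xi+\beta$ and has the stated form.

Suppose that $\xi=\infty$. For $x'<x''$ in $I$, the ratio $\{q(tx'')-q(tx')\}/\sigma_t$ is bounded, so $q(tx')/\sigma_t\to0$. Thus $f_t(x)-f_t(x')\to0$ for every $x\le x'$. It follows that $f_t$ tends to a constant $\tau$ on $(0,\sup v)$, and $v$ is proportional to $1\{w>\tau\}$.

**Step 4: the converse.** Let $P$ be standard Pareto and let $V$ be a random element of $\mathcal V_\xi$, with $(P,V)$ independent of $W$. Let $T(x)$ be $e^x$, $x_+^{1/\xi}$ or $\log\max(x,1)$, according as $\xi=0$, $0<\xi<\infty$ or $\xi=\infty$. If $\xi<\infty$ or $V\equiv1$, choose $(M,S)$ so that $T(M+Sw)=PV(w)$. If $V\propto1\{w>\tau\}$, take

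$$M+Sw=\exp\{P/\Pr(W_0>\tau\mid\tau)\}\,(w-\tau)/(1+|\tau|).$$

In the latter case $T\{X(s)\}$ differs from $PV\{W(s)\}$ by at most $\big|\log\{|W(s)-\tau|/(1+|\tau|)\}\big|$. This error has an exponentially bounded tail, uniformly in $\tau$, and is negligible. It therefore suffices to make

$$t\Pr[PV\{W(s)\}>t/y_s,\ s\in A]$$

converge to $y$ at a single site and to the right side of (4) otherwise.

With probability $|H|$, draw $V$ from $H/|H|$ independently of $P$. By monotone convergence, this contributes the right side of (4), and $|H|y$ at a single site. On the remaining event we need a pair $(P,V)$ whose limit is $y$ at one site and zero at two.

Let $v_k\in\mathcal V_\xi$ have parameter $\tau=k$, or $\lambda=k$ if $\xi=0$. For $s\neq s'$, the numbers $\delta_k=\mathrm E\min[v_k\{W(s)\},v_k\{W(s')\}]$ are summable. Indeed, $\delta_k\le\sup_{w\ge k}\Pr\{W(s')>w\mid W(s)>w\}$ if $\xi>0$, and $\delta_k\le e^{-k^2(1-\rho)/4}$ if $\xi=0$.

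Let $L_k$ be distributed as $\log P-\log v_k(W_0)$ when the law of $W_0$ is tilted by $v_k$. Choose $d_k\uparrow\infty$ with $\mathrm E\min\{1,(|L_k|+|L_{k-1}|)/d_k\}\le2^{-k}$. Put $\pi_1(u)=1\{u\ge0\}$ and $\pi_k(u)=\min(1,u_+/d_k)$ for $k\ge2$. Set $V=v_N$, where $\Pr(N\ge k\mid P)=\pi_k(\log P)$. With $u=\log t$, a change of variable gives

$$e_k(t):=t\Pr\{Pv_k(W_0)>t,\ N=k\}=\mathrm E(\pi_k-\pi_{k+1})(u+L_k).$$

Each $e_k(t)$ tends to zero. Summation by parts gives

$$\sum_ke_k(t)=\mathrm E\,\pi_1(u+L_1)+\sum_{k\ge2}\mathrm E\{\pi_k(u+L_k)-\pi_k(u+L_{k-1})\}\to1,$$

because the $k$th term of the last sum tends to zero and is at most $2^{-k}$ in absolute value. At two sites the corresponding quantity is at most $\sum_k\min\{e_k(t),\delta_k\}\to0$. ∎

Under (G), the missing mass $1-|H|$ is an independent component, and $v\equiv1$ gives complete dependence. The functions $e^{\lambda w}$ give Brown–Resnick processes (Kabluchko et al., 2009). The functions $(w-\tau)_+^{1/\xi}$ give shifted versions of the extremal-$t$ process (Opitz, 2013), with the indicators corresponding to zero degrees of freedom. The skew-$t$ process mixes over $\tau$, and the location-scale models of Dell'Oro et al. (2026) mix over $\lambda$. By the theorem, these are the only kinds of mixing available.

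### 3.2 Asymptotic Independence

For $1/2\le p<\infty$ and $0<\theta\le1$, define

$$g_A^{p,\theta}(\boldsymbol y)=\inf_{r>0}\;r\Big[1-\theta+\theta\,J_A\Big\{\boldsymbol 1+\frac{D_p(\boldsymbol y/r)}{2\theta}\Big\}\Big],\tag{7}$$

where $D_p$ acts componentwise. If $p=\infty$ or $\theta=0$, put $g_A^{p,\theta}(\boldsymbol y)=(1-\theta+\theta c_A)\max_sy_s$.

At a single site all these functions equal $y$. For (7), take $r=y$ and note that $D_p\ge D_{1/2}$ and $1-\theta+\theta\{1+(\sqrt x-1)/\theta\}_+^2\ge x$ for $x>0$.

**Theorem 3.2.** *Assume (G), and suppose that (3) exists for all $A$ and $\boldsymbol y$. Then there are $p\in[1/2,\infty]$ and a function $\omega:[0,1]\to[1,\infty]$ with $\inf\omega=1$ such that, for all $A$ and $\boldsymbol y$,*

$$g_A(\boldsymbol y)=\inf_{0\le\theta\le1}\omega(\theta)\,g_A^{p,\theta}(\boldsymbol y).\tag{8}$$

*Unless $g_A(\boldsymbol y)=\max_sy_s$ for all $A$ and $\boldsymbol y$, the function $Q$ has index $p$. Conversely, every such pair $(p,\omega)$ arises from some $(M,S)$.*

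*Proof.* **Step 1: a variational formula.** Put $Z_t(y)=\{Q(ty)-M\}/(S\sqrt{2t})$. When $S=0$, this is read as $-\infty$ if $M>Q(ty)$ and as $+\infty$ otherwise. Lemma 2.2 gives

$$g_A(\boldsymbol y)=-\lim t^{-1}\log\mathrm E\exp[-tJ_A\{Z_t(\boldsymbol y)\}].$$

By monotonicity and Jensen's inequality, $\max_s y_s\le g_A(\boldsymbol y)\le c_A\max_s y_s$.

Let $Y\subset(0,\infty)$ be any countable set containing the positive rationals. The space $[-\infty,\infty]^Y$ is compact and metrizable. Hence every sequence $t_n\to\infty$ has a subsequence along which $(Z_t(y))_{y\in Y}$ satisfies a large deviation principle with speed $t$ (Dembo and Zeitouni, 1998, Lemma 4.1.23). Call any rate function $K$ obtained in this way *admissible*. Varadhan's lemma, applied to $\min(J_A,n)$ with $n$ large, gives

$$g_A(\boldsymbol y)=\min_z\,[K(z)+J_A\{z(\boldsymbol y)\}],\qquad \boldsymbol y\in Y^A.\tag{9}$$

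By the large deviation lower bound, each $z$ with $K(z)<\infty$ is a limit, along the subsequence, of possible values of $Z_t$. In particular, it is nondecreasing.

The function $\Gamma(c)=\min_z\{K(z)+c\,z(1)_+^2\}$ is concave and nondecreasing on $(0,\infty)$. It satisfies $\Gamma(1)=1$ and $\Gamma(c_A)=g_A(\boldsymbol 1)$. Equilateral triangles realize every $c_A\in(1,3)$. So $\Gamma$ does not depend on $K$ on $[1,3)$, and

$$K(z)+c\,z(y)_+^2\ge y\,\Gamma(c),\qquad y\in Y,\ 1\le c<3.\tag{10}$$

If $\Gamma$ is constant on $(1,3)$, then $\Gamma=1$ on $[1,\infty)$. In that case $g_A(\boldsymbol y)=\max_sy_s$, which is (8) with $\omega(0)=1$. We may therefore assume that $\Gamma(c)<\Gamma(c')$ for some $1<c<c'<3$. Then $\Pr(S>0)>0$, so $1-F$ is bounded below by a multiple of a Gaussian tail and

$$\liminf_{t\to\infty} Q(t)/\sqrt t>0.\tag{11}$$

**Step 2: the minimizer does not depend on the subsequence.** Index triples of sites by their correlation matrix $\Sigma$, and let $\Sigma_0$ be the equilateral matrix with $c_{\Sigma_0}=c$. Under (G), every correlation matrix near $\Sigma_0$ belongs to a triangle. We claim that, for $(\Sigma,\boldsymbol y)$ close enough to $(\Sigma_0,\boldsymbol 1)$ with $y_1<y_2<y_3$, every minimizer in (9), for every admissible $K$, has $z(\boldsymbol y)$ finite and $\Sigma^{-1}z(\boldsymbol y)>\boldsymbol 0$.

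To see this, let $(\kappa,\boldsymbol\zeta)$ be any limit point of the values $(K(z),z(\boldsymbol y))$ at such minimizers, as $(\Sigma,\boldsymbol y)\to(\Sigma_0,\boldsymbol 1)$. From $g_\Sigma(\boldsymbol y)\le y_3\Gamma(c_\Sigma)$ and (10),

$$\kappa+J_{\Sigma_0}(\boldsymbol\zeta)\le\Gamma(c)\le\kappa+c(\zeta_1)_+^2,\qquad\Gamma(c')\le\kappa+c'(\zeta_1)_+^2 .$$

These inequalities imply $0<\zeta_1\le\zeta_2\le\zeta_3<\infty$ and $J_{\Sigma_0}(\boldsymbol\zeta)\le c\zeta_1^2$. The Cauchy–Schwarz inequality gives $J_{\Sigma_0}(\boldsymbol\zeta)\ge c\{(\zeta_1+\zeta_2+\zeta_3)/3\}^2$. Hence $\boldsymbol\zeta=\zeta_1\boldsymbol 1$ and $\Sigma_0^{-1}\boldsymbol\zeta>\boldsymbol 0$, which proves the claim.

Fix such a $\boldsymbol y$. If $\tilde\Sigma^{-1}\le(1+\delta)\Sigma^{-1}$ as quadratic forms, then (9) gives $g_{\tilde\Sigma}\le(1+\delta)g_\Sigma$. So $g_\Sigma(\boldsymbol y)$ is locally Lipschitz in the three correlations $\rho_{ij}$. By Rademacher's theorem it is differentiable at some $\Sigma$ for which the claim holds.

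Let $z$ be a minimizer at this $\Sigma$, and put $\boldsymbol\zeta=z(\boldsymbol y)$ and $\boldsymbol u=\Sigma^{-1}\boldsymbol\zeta$. For $\tilde\Sigma$ near $\Sigma$ we have

$$g_{\tilde\Sigma}(\boldsymbol y)\le K(z)+\boldsymbol\zeta^\top\tilde\Sigma^{-1}\boldsymbol\zeta,$$

with equality at $\tilde\Sigma=\Sigma$ because $\boldsymbol u>\boldsymbol 0$. It follows that $\partial g_\Sigma(\boldsymbol y)/\partial\rho_{ij}=-2u_iu_j$. These three products determine the positive vector $\boldsymbol u$. Thus $\boldsymbol\zeta=\Sigma\boldsymbol u>\boldsymbol 0$ is the same for all admissible $K$ and all minimizers.

**Step 3: $Q$ has an index.** By Step 2, every sequence $t_n\to\infty$ has a subsequence along which $\{Q(ty_i)-m_t\}/\sigma_t\to\zeta_i$ for $i=1,2,3$, with suitable $m_t$ and $\sigma_t>0$.

Suppose first that $\zeta_1=\zeta_3$. Then $K(z)+c_\Sigma\zeta_3^2\le y_3\Gamma(c_\Sigma)$. Take any $y_4>y_3$ and include it in $Y$. By (10), $c_\Sigma\{z(y_4)^2-\zeta_3^2\}\ge y_4-y_3>0$. Hence

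$$Q(ty_3)-Q(ty_1)=o\{Q(ty_4)-Q(ty_3)\}$$

along a subsequence of every sequence, and therefore as $t\to\infty$. By Lemma 2.1(b), $Q$ has index $\infty$.

Now fix $y_1$ and $y_3$, and suppose that $\zeta_1<\zeta_3$ for every choice of $y_2\in(y_1,y_3)$. Then

$$f(y_2)=\lim_{t\to\infty}\frac{Q(ty_2)-Q(ty_1)}{Q(ty_3)-Q(ty_1)}$$

exists on this interval. If $f$ is nonconstant, Lemma 2.1(a) applies. If $f$ is a constant less than one, Lemma 2.1(b) applies to the increments between $ty_3/k^2$, $ty_3/k$ and $ty_3$. If $f\equiv1$, then $Q(tk^2)-Q(tk)=o\{Q(tk)-Q(t)\}$ for some $k>1$. This makes $Q$ bounded, contrary to (11).

Thus $Q$ has an index $p$, and (11) forces $p\ge1/2$.

**Step 4: identification of the types.** Let $Y$ be the positive rationals and fix an admissible $K$. For $z$ with $\kappa=K(z)<\infty$, put

$$h^z_A(\boldsymbol y)=\inf_{r\in Y}r\,[\kappa+J_A\{z(\boldsymbol y/r)\}],\qquad\boldsymbol y\in Y^A .$$

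By (9) and homogeneity, $g_A=\inf_zh_A^z$. We may discard $z\equiv\infty$. We show that every other $h^z$ equals $a\,g^{p,\theta}$, with $a$ and $\theta$ not depending on $A$. Taking $\omega(\theta)$ to be the infimum of the constants $a$ attached to $\theta$ then proves (8) at rational points, and everywhere by continuity. A single site shows that $\inf\omega=1$.

Let $p=\infty$. If $z$ is finite at two points $y'<y''$, then $z$ is constant on $(0,y']$, as in Step 3 of the preceding proof. Hence $z$ equals some $\zeta\in[-\infty,\infty)$ on an interval $(0,b)$ and equals $+\infty$ on $(b,\infty)$. Here $b<\infty$ by (10). It follows that

$$h^z_A(\boldsymbol y)=b^{-1}(\kappa+c_A\zeta_+^2)\max_sy_s,$$

which has the required form. If $p<\infty$ and $z$ is finite at no more than one point, the same formula holds with $\zeta=-\infty$, giving $\theta=0$.

It remains to consider $p<\infty$ with $z$ finite at two points. Regular variation of $Q$ gives $z(y)=\alpha y^p+\beta$, and $\alpha>0$ by (10). By continuity, $r$ may range over $(0,\infty)$. If $p=1/2$ and $\beta\ge0$, the infimum is approached as $r\to0$, and

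$$h_A^z(\boldsymbol y)=\alpha^2J_A(\sqrt{\boldsymbol y})=\alpha^2g_A^{1/2,1}(\boldsymbol y).$$

In all other cases, consider the single-site objective

$$\ell(r)=r\kappa+(\alpha r^{1/2-p}+\beta r^{1/2})_+^2\ge1 .$$

As $r\to\infty$ it tends to $0$ or $\infty$, and hence to $\infty$. As $r\to0$ it tends to $\infty$ if $p>1/2$, and it is strictly decreasing near zero if $p=1/2$. So $\ell$ attains its minimum $a$ at some $r_0>0$.

Replacing $(\kappa,z)$ by $(r_0\kappa,\sqrt{r_0}\,z(\cdot/r_0))$ leaves $h^z$ unchanged, so we may take $r_0=1$. The equation $\ell'(1)=0$ reads

$$a=\kappa+z(1)_+^2=2z(1)_+z'(1).$$

Thus $z(1)>0$. With $\theta=z(1)^2/a$ we obtain $\kappa=a(1-\theta)$ and $z(y)=\sqrt{a\theta}\,\{1+D_p(y)/(2\theta)\}$. This says that $h^z=a\,g^{p,\theta}$.

**Step 5: the converse.** Choose a countable dense set of points $(\theta_j,\omega_j)$ in the finite part of the graph of $\omega$, including $(0,\omega(0))$ if it is finite. Since $g_A^{p,\theta}(\boldsymbol y)$ is upper semicontinuous in $\theta>0$, the infimum in (8) equals $\inf_j\omega_jg_A^{p,\theta_j}(\boldsymbol y)$.

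Let $R_\theta$ have density proportional to $(1+r)^{-2}e^{-(1-\theta)r}$ on $(0,\infty)$. The normalizing constants are bounded uniformly in $\theta$. For $p<\infty$, define

$$X^{p,\theta}(s)=R_\theta^{\,p-1}\big\{(1-2p\theta)R_\theta+p\sqrt{2\theta R_\theta}\;W(s)\big\}.\tag{12}$$

For $\theta>0$ and $R_\theta=tr$, the event $X^{p,\theta}(s)>(ty_s)^p$ is the event

$$W(s)>\sqrt{2tr\theta}\,\{1+D_p(y_s/r)/(2\theta)\}.$$

By Lemma 2.2,

$$\Pr\{X^{p,\theta}(s)>(ty_s)^p,\ s\in A\}\le C\exp\{-tg_A^{p,\theta}(\boldsymbol y)\},$$

with $C$ independent of $\theta$ and $t$. Restricting $R_\theta$ to $[tr,tr+1]$, with $r$ nearly optimal in (7), shows that the exponential rate is exact. Both statements are immediate for $\theta=0$.

Let $X=\omega_j^{-p}X^{p,\theta_j}$ with probability $2^{-j}$, repeating points if there are finitely many. The uniform upper bound shows that the rate for $X$ at the thresholds $(ty_s)^p$ is the right side of (8). A single site gives $Q(t)\sim t^p$, and (3) follows by monotonicity and homogeneity.

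For $p=\infty$, let $X=\exp(R_{\theta_j}/\omega_j)\{W-(2\theta_jR_{\theta_j})^{1/2}\}$ with probability $2^{-j}$, and use the thresholds $e^{ty_s}$. Write $y_*=\max_sy_s$. If $R_{\theta_j}\le(1-\varepsilon)\omega_jty_*$, a joint exceedance requires $W(s)>e^{\varepsilon ty_*}$ at some site, which is negligible. The remaining probability is at most $C\exp\{-(1-\varepsilon)t\omega_jg_A^{\infty,\theta_j}(\boldsymbol y)\}$. For the matching lower bound, require $R_{\theta_j}-\omega_jty_*\in[0,1]$ and $W(s)>(2\theta_jR_{\theta_j})^{1/2}+1$ on $A$. A single site gives $\log Q(t)\sim t$, and we conclude as before. ∎

Several known models are single types. The Gaussian process has $(p,\theta)=(1/2,1)$. For $\theta=1/(2p)$, formula (7) reduces to $J_A(\boldsymbol y^p)^{1/(2p)}$, which corresponds to the generalized Gaussian gauge of Kakampakou and Wadsworth (2025) with exponent $1/p\le2$.

For $p=1$, (12) is a normal mean-variance mixture. The calculation in Step 5 applies equally to a generalized inverse Gaussian mixing density with exponential factor $e^{-\psi r/2}$. It shows that the GH model with constant skewness $\gamma$ and $\psi>0$ has the type

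$$p=1,\qquad\theta=\frac12\Big(1-\frac{\gamma}{\sqrt{\psi+\gamma^2}}\Big).$$

The GH family therefore supplies all the types with $p=1$ and $0<\theta<1$.

### 3.3 Dependence at Large Distances

Write $\chi(h)$ and $\eta(h)$ for the coefficients of two sites at distance $h$.

**Corollary 3.3.** *Assume (G).*

*(a) If all the limits (2) exist, then $\chi(h)$ is either identically zero or bounded away from zero for $h>0$.*

*(b) If all the limits (3) exist, then $\eta_A=1/\Gamma(c_A)$ for a concave nondecreasing function $\Gamma$ on $[1,\infty)$ with $\Gamma(1)=1$ and $\Gamma(c)\le c$. Every such $\Gamma$ occurs. In particular, with $\eta_\infty=\lim_{h\to\infty}\eta(h)\in[1/2,1]$,*

$$\max\Big\{\eta_\infty,\frac{1+\rho(h)}2\Big\}\le\eta(h)\le\Big\{1+\Big(\frac1{\eta_\infty}-1\Big)\frac{1-\rho(h)}{1+\rho(h)}\Big\}^{-1}.\tag{13}$$

*For every $\eta_\infty$, each bound is attained by some model at all distances simultaneously.*

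*Proof.* (a) By Slepian's inequality and (4), $\chi(h)\ge\iint\Pr\{v(W_0)>x\}^2\,\mathrm dx\,H(\mathrm dv)$, which is positive unless $H=0$.

(b) The function $\Gamma$ from the preceding proof has the stated properties. Conversely, any such $\Gamma$ is the infimum of its supporting lines, each of the form $a(1-\theta+\theta c)$ with $a\ge1$ and $\theta\in[0,1]$. Theorem 3.2 with $p=\infty$ realizes it. Finally, (13) states that

$$1+\{\Gamma(2)-1\}(c-1)\le\Gamma(c)\le\min\{c,\Gamma(2)\},\qquad1\le c\le2,$$

and both extreme functions are themselves possible choices of $\Gamma$. ∎

When $\eta_\infty=1/2$, the two bounds coincide. Thus near-independence at long range forces the Gaussian value of $\eta(h)$ at every distance, whatever the mixing distribution.

## 4 Application to Normal Mean-Variance Mixtures

In this section we assume (G) and consider

$$X(s)=\gamma R+\sqrt R\,W(s),$$

where $\gamma\in\mathbb R$ and $R$ is an arbitrary positive random variable independent of $W$.

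### 4.1 Tail Copulas

The case $\gamma=0$ is elliptical; see Hult and Lindskog (2002) and Opitz (2013). Any nonzero skewness removes the extremal-$t$ limits.

**Proposition 4.1.** *Let $\gamma\ne0$. The following are equivalent.*

*(i) All the limits (2) exist, and some pair of sites is asymptotically dependent.*

*(ii) We have $\gamma>0$, and there is $\alpha\in[0,\infty)$ such that $\Pr(\sqrt R>n+u)/\Pr(\sqrt R>n)\to e^{-\alpha u}$ for all real $u$, as the real variable $n$ tends to infinity.*

*In this case, with $\lambda=\alpha/(2\gamma)$,*

$$\Lambda_A(\boldsymbol y)=\mathrm E\min_{s\in A}y_s\exp\{\lambda W(s)-\lambda^2/2\}.$$

*The limit is Brown–Resnick if $\alpha>0$ and completely dependent if $\alpha=0$.*

*Proof.* If $\gamma<0$, then $X(s)>x>0$ means $W(s)>(x+|\gamma|R)/\sqrt R$. This threshold is at least $2\sqrt{|\gamma|x}$, so asymptotic independence of $W$ passes to $X$.

Let $\gamma>0$. For $n>0$,

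$$\gamma R+\sqrt R\,w>\gamma n^2\iff\sqrt R>b_n(w):=\frac{\sqrt{w^2+4\gamma^2n^2}-w}{2\gamma},$$

and $b_n(w)-n$ decreases to $-w/(2\gamma)$.

Under (ii), the convergence is locally uniform in $u$, and Potter's bounds dominate the ratio by $Ce^{(\alpha+1)|u|}$ for large $n$ and all $u$. Conditioning on $W$ and using dominated convergence, we get

$$\frac{\Pr\{X(s)>\gamma(n+u_s)^2,\ s\in A\}}{\Pr(\sqrt R>n)}\to\mathrm E\min_{s\in A}e^{\lambda W(s)-\alpha u_s}.$$

For $\alpha>0$, standardizing the margins gives the stated tail copula. For $\alpha=0$, every pair has $\chi=1$, which implies $\Lambda_A(\boldsymbol y)=\min_sy_s$.

Now assume (i), so that $H\ne0$ in Theorem 3.1. For large $t$, the function $n_t=\{q(t)/\gamma\}^{1/2}$ increases continuously to infinity. Suppose that $v$ is a finite nonconstant point in the support of $\nu$. Step 3 of that proof provides $r_t$ such that $\{q(tx)-\gamma r_t\}/\sqrt{r_t}$ stays bounded for $x$ in an interval. Hence $q(tx)\sim\gamma r_t$ there, which excludes $\xi>0$. Negative $\xi$ is excluded because $w_+=\infty$. So $v\propto e^{\lambda w}$, and convergence of the inverse functions gives

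$$n_{tx}-n_t\to(\log x)/(2\gamma\lambda).\tag{14}$$

This determines $\lambda$. Thus $H$ has at most two atoms, of mass $h_0$ at $v\equiv1$ and $h_1$ at $e^{\lambda w-\lambda^2/2}$.

The set $\{v:v(w)\ge1\}$ is relatively compact in $\mathcal V\setminus\{0\}$ and has $\nu$-null boundary. Therefore $t\Pr\{\sqrt R\ge b_{n_t}(w)\}\to\int v(w)H(\mathrm dv)$. By monotonicity,

$$t\Pr(\sqrt R>n_t+u)\to h_0+h_1e^{-2\gamma\lambda u-\lambda^2/2}$$

locally uniformly in $u$. If $h_1=0$, this is (ii) with $\alpha=0$. If $h_1>0$, replacing $t$ by $tx$ and using (14) gives $xh_0=h_0$. Hence $h_0=0$, and (ii) holds with $\alpha=2\gamma\lambda$. ∎

For example, if $\sqrt R$ is exponential with rate $\alpha$ and $\gamma>0$, then $\chi=2\Phi[-\alpha\{(1-\rho)/8\}^{1/2}/\gamma]$, where $\Phi$ is the standard normal distribution function. Tails of order $e^{-\sqrt r}$ are known to be critical in the univariate problem of sampling a process at a random time (Asmussen et al., 1999).

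### 4.2 Residual Tail Dependence

Define $\psi=\sup\{u\ge0:\mathrm E\,e^{uR/2}<\infty\}\in[0,\infty]$. For the GH model this is the usual parameter $\psi$.

**Proposition 4.2.**

*(a) Let $0<\psi<\infty$, or let $\psi=0$ and $\gamma<0$. If $\eta_A$ exists, then*

$$\eta_A=\frac{\sqrt{\psi+\gamma^2}-\gamma}{\sqrt{c_A\psi+c_A^2\gamma^2}-c_A\gamma}.\tag{15}$$

*(b) Let $\psi=0$ and $\gamma>0$. If $\eta_A$ exists, then $\eta_A=1$.*

*(c) Let $\psi=\infty$, or let $\psi=\gamma=0$. If $\eta$ exists for every pair of sites, then there is $\theta\in[0,1]$ such that $\eta_A=c_A^{-\theta}$ for every $A$.*

*Proof.* Put $L_x(c)=-\log\mathrm E\exp\{-c(x-\gamma R)_+^2/(2R)\}$. By Lemma 2.2, $\eta_A=\lim_{x\to\infty}L_x(1)/L_x(c_A)$, with either side existing when the other does. For $c\ge1$ we have $L_x(1)\le L_x(c)\le cL_x(1)$.

(a) Let $X_c=\gamma R+\sqrt{R/c}\,W_0$. By Lemma 2.2, $L_x(c)\sim-\log\Pr(X_c>x)$. The lower limit of $-x^{-1}\log\Pr(X_c>x)$ is the abscissa of convergence of $\mathrm E\,e^{uX_c}=\mathrm E\exp[\{\gamma u+u^2/(2c)\}R]$. Thus

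$$\liminf_{x\to\infty}L_x(c)/x=\sqrt{c\psi+c^2\gamma^2}-c\gamma\in(0,\infty).$$

If $L_x(1)/L_x(c_A)$ converges, its limit is the ratio of these lower limits.

(b) Let $I(r)=-\log\Pr(R\ge r)$, so that $\liminf I(r)/r=0$. Fix $\varepsilon\in(0,1)$ and $r_0$ with $I(r_0)>0$. Choose $r_n$ minimizing $I(r)/r$ over $[r_0,n]$ up to a factor $(1-\varepsilon)^{-1}$. Then $I(r_n)/r_n\to0$, $r_n\to\infty$, and eventually $I\{(1-\varepsilon)r_n\}\ge(1-\varepsilon)^2I(r_n)$.

At $x=\gamma r_n$ we have $L_x(c_A)\le I(r_n)$. Splitting according to whether $R\ge(1-\varepsilon)r_n$ gives

$$e^{-L_x(1)}\le e^{-(1-\varepsilon)^2I(r_n)}+e^{-\varepsilon^2\gamma^2r_n/2}.$$

Hence $\eta_A\ge(1-\varepsilon)^2$ for every $\varepsilon$.

(c) Let $L^0(x)=-\log\mathrm E\,e^{-x^2/(2R)}$. We first show that $L_x(c)\sim L^0(x\sqrt c)$, which is an identity if $\gamma=0$. Otherwise put $B=cx^2/(2R)$ and $B'=c(x-\gamma R)_+^2/(2R)$. For each $\varepsilon>0$ there is $C$ such that $B'\le(1+\varepsilon)B+CR$ and $B\le(1+\varepsilon)B'+CR$. Hölder's inequality gives

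$$\mathrm E\,e^{-B}\le(\mathrm E\,e^{-B'})^{1/(1+\varepsilon)}(\mathrm E\,e^{CR/\varepsilon})^{\varepsilon/(1+\varepsilon)},$$

and the same holds with $B$ and $B'$ exchanged. The last factor is finite because $\psi=\infty$, so the equivalence follows.

By assumption, $L^0(x\sqrt c)/L^0(x)$ converges to a limit in $[1,c]$ for every $c\in(1,2)$. A positive measurable function for which such ratios have finite positive limits on an interval is regularly varying (Bingham et al., 1987, Theorem 1.4.1). Its exponent is $2\theta$ for some $\theta\in[0,1]$, which proves the claim. ∎

For a pair of sites, (15) is the formula of Zhang et al. (2022) with equal skewness parameters. Hence, whenever the residual dependence function of a mean-variance mixture with constant skewness exists, it is either their GH function or a power of the Gaussian one.

We can also read off the GH boundary case $\psi=0$ with constant skewness, where $R$ is inverse gamma. If $\gamma>0$, Proposition 4.1 applies with $\alpha=0$, and the extremes are completely dependent. If $\gamma<0$, then $(x+|\gamma|R)^2/(2R)\ge2|\gamma|x$. Equality holds up to $o(1)$ on the event $R-x/|\gamma|\in[0,1]$, whose probability decays only polynomially. So $L_x(c)\sim2c|\gamma|x$, and $\eta_A$ exists and equals the Gaussian value $1/c_A$. The bivariate values of $\chi$ in this case go back to Banachewicz and van der Vaart (2008).

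## 5 Discussion

Under (G), and given that the limits exist, Theorems 3.1 and 3.2 list all the tail copulas and angular dependence functions of Gaussian location-scale mixtures. The two answers have the same structure. A single index, fixed by the margin in nondegenerate cases, selects a one-parameter family of elementary types. These types are combined by integration for tail copulas and by a weighted infimum for angular dependence functions.

For modeling, this reduces the choice of a bivariate mixing distribution, as far as these limits are concerned, to the choice of $(\xi,H)$ or $(p,\omega)$. The processes (12) give a natural two-parameter family that contains the Gaussian and GH tails and needs only one latent variable. Corollary 3.3 shows that no choice of mixing distribution combines near-independence at long range with a pairwise coefficient $\eta$ above the Gaussian value at short range. That requires leaving the class, for instance by letting the mixing variables vary in space.

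Our proofs use convergence at many configurations of sites, and we do not know whether one fixed finite configuration would suffice. We have also not treated spatially varying skewness. Finally, the angular dependence function describes only the upper envelope of a limit set, and it would be interesting to classify the full limit sets and the conditional extremes limits of (1).
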